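\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{defi}[prop]{Definition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{rem}{Remark}

\begin{document}

\title{\bf Elementary Proofs for Metropolis Algorithms\\ on Matrix Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theory of Beskos and Kamatani for Markov chain Monte Carlo (MCMC) on matrix spaces. Their central theorem states that the Mixed preconditioned Crank--Nicolson (MpCN) chain projects to a symmetric random-walk Metropolis chain on positive definite matrices. Their main convergence result states that Random-Walk Metropolis (RWM) and pCN fail to be geometrically ergodic for regularly varying targets. We give short, self-contained proofs of both. For the first, we identify the MpCN increment as the ratio of two exchangeable Wishart matrices, so that its symmetry needs no density calculation. For the second, we bound the distance that a chain can travel in $n$ steps. One argument then covers RWM and pCN, without reference to acceptance probabilities. It needs weaker assumptions, and shows that pCN converges no faster than a power of $1/\log n$ from every starting point.
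\end{abstract}

\noindent{\it Keywords:} Preconditioned Crank--Nicolson; Exchangeable Pair; Wishart Distribution; Geometric Ergodicity.

\section{Introduction}
\label{sec:intro}

Bayesian inference for a covariance matrix calls for sampling on the cone $P^+(q)$ of positive definite matrices, often from a law with heavy tails. \citet{BK}, henceforth BK, lift or `upcast' such a law to the linear space of $p\times q$ matrices, and compare three Metropolis algorithms there. Two results carry their comparison. Their Theorem~3.3 shows that MpCN descends to a multiplicative random-walk Metropolis chain on $P^+(q)$. Their Corollaries~4.5 and~4.7 show that neither RWM nor pCN is geometrically ergodic when the target is regularly varying.

BK reach the first result by computing the matrix Student density of the proposal, changing variables in an orthogonal frame attached to the current state, and manipulating an integral over a Stiefel manifold. For the second they follow \citet{K17} in treating the algorithms separately. The RWM proof combines the moment criterion of \citet{JT} with the Jacobian of the spectral decomposition and Potter's bounds. The pCN proof combines the rejection criterion of \citet{RT} with an asymptotic analysis of the acceptance probability. We contribute the following.

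(i) We prove the random-walk theorem from one exchangeable pair of Gaussian matrices. A rotation identifies the increment, and swapping the pair gives its symmetry.

(ii) We prove the two negative results together, from the triangle inequality, a union bound and Fatou's lemma. No theorem on Markov chains is used.

(iii) The same proof removes the assumptions of continuity and locally uniform convergence, and gives a polynomial lower bound for RWM and a logarithmic one for pCN.

Both arguments have precedents. Exchangeability was used for vectors, $q=1$, by \citet[Proposition~2.1]{K17}, and (i) extends that idea to matrices, where the factors do not commute. \citet[Proposition~3.8]{KS} obtain a random-walk property for statistics with values in an ordered group, which the cone is not for $q>1$. Proving reversibility by mixing reversible kernels is due to \citet[Lemma~2.1]{K18} and \citet[Proposition~2.9]{KS}. The identity (\ref{eq:bayes}) that we use for this appears in Appendix~C of BK, where it serves to prove positivity. Comparing the tail of a chain with that of its target is a known source of lower bounds; see \citet[Theorem~3.6]{H}, \citet{BM} and, for random-walk and independence proposals, \citet{BR}. Our observation is that a pathwise form of this comparison is enough here, and that it covers pCN, because long jumps towards the origin do not affect it.

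Section~\ref{sec:pm} collects the measures that we need. Section~\ref{sec:MCMC} defines the algorithms and proves the random-walk theorem. Section~\ref{sec:ergodicity} proves the results on RWM and pCN, and uses only the definitions from the earlier sections. Section~\ref{sec:conclude} concludes. Appendix~\ref{app:law} recovers the closed form of BK for the law of the increment.

\textbf{Notation:} Throughout, $p\ge q$. $M(p,q)$ denotes the real $p\times q$ matrices, with Frobenius norm $\|\cdot\|_F$. Matrices of rank below $q$ form a Lebesgue-null set, which we remove from the state space. $\mathcal{O}(p)$ is the orthogonal group and $\mathcal{O}(p,q)=\{\mathsf{U}\in M(p,q):\mathsf{U}^\top\mathsf{U}=I_q\}$; their uniform probability laws are $\dif O$ and $\dif\mathsf{U}$. For $A,B\in P^+(q)$ we put $A\circ B=B^{1/2}AB^{1/2}$, with the positive definite square root. Equality in law is written $=_d$. Numbered statements of other papers refer to their arXiv versions.

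\section{Measures and Upcasting}
\label{sec:pm}

\subsection{Reference Measures}

For $U\in P^+(p)$, let $\nu_U(\dif x)=\psi_U(x)\,\dif x$ on $M(p,q)$, where
\[
\psi_U(x)=\frac{\Gamma_q(p/2)}{\pi^{pq/2}}\,
\frac{(\det U)^{-q/2}}{\det(x^\top U^{-1}x)^{p/2}}
\]
and $\Gamma_q$ is the multivariate Gamma function. We drop the subscript when $U=I_p$. By a linear change of variables, $\nu_U$ is invariant under the dilations $x\mapsto tx$, $t>0$, and $x\mapsto U^{-1/2}x$ sends $\nu_U$ to $\nu$. On $P^+(q)$ we use
\[
\mu(\dif S)=(\det S)^{-(q+1)/2}\prod_{i\le j}\dif S_{ij}.
\]

\subsection{Probability Measures}

Let $G\in M(p,q)$ have independent standard normal entries. The Matrix-Normal law $N_{p,q}(M,U,V)$ is the law of $M+U^{1/2}GV^{1/2}$. For $M=0$, $U=I_p$, its Lebesgue density is
\[
\phi(x;V)=(2\pi)^{-pq/2}(\det V)^{-p/2}\exp\big(-\tr[V^{-1}x^\top x]/2\big).
\]
For $r>q-1$ and $S,V\in P^+(q)$, put
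\[
\omega_r(S,V)=\frac{(\det S)^{r/2}\exp(-\tr[V^{-1}S]/2)}{2^{rq/2}\,\Gamma_q(r/2)\,(\det V)^{r/2}}.
\]
With respect to $\mu$, the Wishart law $W_q(r,V)$ has density $\omega_r(\cdot,V)$, and the Inverse-Wishart law $W_q^{-1}(r,S)$ has density $\omega_r(S,\cdot)$. Multiplying out gives
\begin{equation}
\label{eq:bayes}
\psi(x)\,\omega_p(x^\top x,V)=\phi(x;V).
\end{equation}

\begin{rem}
\label{rem:facts}
We use three textbook facts \citep[see, e.g.,][]{Mu}.
\begin{itemize}
\item[(i)] If $a$ is an invertible $q\times q$ matrix, then $Ga\sim N_{p,q}(0,I_p,a^\top a)$ and $(Ga)^\top(Ga)\sim W_q(p,a^\top a)$.
\item[(ii)] If $S\sim W_q(r,T)$, then $S^{-1}\sim W_q^{-1}(r,T^{-1})$.
\item[(iii)] If $x,z\in M(p,q)$ and $x^\top x=z^\top z$, then $z=Ox$ for some $O\in\mathcal{O}(p)$.
\end{itemize}
\end{rem}

\subsection{Upcasting}

Given a probability law $\tilde\Pi(\dif S)=\tilde\pi(S)\mu(\dif S)$ on $P^+(q)$ and $\U\in P^+(p)$, the upcasted law is
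\begin{equation}
\label{eq:upcast}
\Pi(\dif x)=\tilde\pi(x^\top\U^{-1}x)\,\nu_{\U}(\dif x).
\end{equation}
The next statement is Theorem~2.4 of BK.

\begin{prop}
\label{prop:upcast}
The map $x\mapsto x^\top\U^{-1}x$ sends $\nu_\U$ to $\mu$, and hence $\Pi$ to $\tilde\Pi$.
\end{prop}

\begin{proof}
We may take $\U=I_p$. Since $\omega_p(S,\cdot)$ integrates to one, (\ref{eq:bayes}) and Remark~\ref{rem:facts}(i) give, for Borel $g\ge0$,
\begin{align*}
\int g(x^\top x)\,\nu(\dif x)
&=\iint g(x^\top x)\,\phi(x;V)\,\dif x\,\mu(\dif V)\\
&=\iint g(S)\,\omega_p(S,V)\,\mu(\dif S)\,\mu(\dif V)=\int g(S)\,\mu(\dif S).\qedhere
\end{align*}
\end{proof}

\section{The Algorithms and the Random-Walk Theorem}
\label{sec:MCMC}

Let a proposal kernel $Q$ be reversible with respect to a $\sigma$-finite measure $\xi$, and let $\Pi(\dif x)=\pi(x)\xi(\dif x)$. The Metropolis--Hastings kernel of the triplet $(\Pi,Q,\xi)$ acts on bounded Borel functions by
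\begin{equation}
\label{eq:MH}
Pf(x)=f(x)+\int\{f(y)-f(x)\}\min\Big\{1,\frac{\pi(y)}{\pi(x)}\Big\}\,Q(x,\dif y),
\end{equation}
where the minimum is read as $1$ if $\pi(x)=0$.

\subsection{RWM and pCN}

Fix $U\in P^+(p)$, $V\in P^+(q)$ and $\rho\in[0,1)$. With $w\sim N_{p,q}(0,U,V)$, the proposals from $x$ are
\[
\mathrm{RWM:}\quad y=x+w;\qquad\qquad
\mathrm{pCN:}\quad y=\rho^{1/2}x+(1-\rho)^{1/2}w.
\]
The measure $\xi$ is Lebesgue measure for RWM and $N_{p,q}(0,U,V)$ for pCN.

\subsection{MpCN and a Gaussian Pair}

The MpCN proposal $Q=Q(\,\cdot\,;\rho,U)$ first draws $V\sim W_q^{-1}(p,x^\top U^{-1}x)$, and then makes a pCN proposal with this $V$. The MpCN chain has triplet $(\Pi,Q,\nu_U)$. The substitution $x\mapsto U^{-1/2}x$ turns $Q$, $\nu_U$ and $x^\top U^{-1}x$ into their versions for $U=I_p$. We therefore take $U=I_p$ in all proofs of this section.

Let $G,H\sim N_{p,q}(0,I_p,I_q)$ be independent, and set
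\[
G'=\rho^{1/2}G+(1-\rho)^{1/2}H.
\]
The pairs $(G_{ij},G'_{ij})$ are independent and bivariate normal, with standard marginals. This and the rotation invariance of $G$ and $H$ give
\begin{equation}
\label{eq:sym}
(G,G')=_d(G',G),\qquad (G,G')=_d(GO,G'O),\quad O\in\mathcal{O}(q).
\end{equation}

\begin{lem}
\label{lem:rev}
The MpCN proposal $Q$ is $\nu_U$-reversible.
\end{lem}

\begin{proof}
By (\ref{eq:bayes}), for Borel $f\ge0$,
\[
\iint f(x,y)\,\nu(\dif x)Q(x,\dif y)=\int\EE\,[\,f(GV^{1/2},G'V^{1/2})\,]\,\mu(\dif V).
\]
By (\ref{eq:sym}), swapping the arguments of $f$ does not change the right side.
\end{proof}

\subsection{The Increment as a Wishart Ratio}

Define
\begin{equation}
\label{eq:eps}
A=G^\top G,\qquad B=G'^{\top}G',\qquad \epsilon=A^{-1/2}BA^{-1/2}.
\end{equation}
The law $\mathcal{L}$ of $\epsilon$ depends only on $p$, $q$ and $\rho$.

\begin{prop}
\label{prop:ratio}
\begin{itemize}
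\item[(i)] If $x\in M(p,q)$ has rank $q$ and $y\sim Q(x,\cdot)$, then
\[
y^\top U^{-1}y=_d\epsilon\circ(x^\top U^{-1}x).
\]
\item[(ii)] $\epsilon^{-1}=_d\epsilon$.
\end{itemize}
\end{prop}

\begin{proof}
(i) Put $S=x^\top x$ and $a=A^{-1/2}S^{1/2}$. The inverse of $a^\top a$ is $(GS^{-1/2})^\top(GS^{-1/2})$, so $a^\top a\sim W_q^{-1}(p,S)$ by Remark~\ref{rem:facts}(i,\,ii). Given $G$, we have $Ha\sim N_{p,q}(0,I_p,a^\top a)$. Hence the proposal can be realised as
\[
y=\rho^{1/2}x+(1-\rho)^{1/2}Ha.
\]
Now fix the value of $G$. Since $(Ga)^\top(Ga)=S=x^\top x$, there is $O\in\mathcal{O}(p)$ with $Ox=Ga$. As $OH=_dH$,
\[
Oy=\{\rho^{1/2}G+(1-\rho)^{1/2}OH\}\,a=_dG'a .
\]
Thus $y^\top y=_da^\top Ba=\epsilon\circ S$ for each value of $G$, and so also unconditionally.

(ii) Let $c=B^{-1/2}A^{1/2}$. Then $c^\top c=\epsilon^{-1}$, whereas $cc^\top=B^{-1/2}AB^{-1/2}=_d\epsilon$ by the first symmetry in (\ref{eq:sym}). The second symmetry gives $O^\top\epsilon O=_d\epsilon$ for $O\in\mathcal{O}(q)$, and likewise for $\epsilon^{-1}$. For bounded Borel $f$, the average $\bar f(T)=\int f(O^\top TO)\,\dif O$ depends only on the eigenvalues of $T$, which $c^\top c$ and $cc^\top$ share. Therefore
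\[
\EE f(\epsilon^{-1})=\EE\bar f(c^\top c)=\EE\bar f(cc^\top)=\EE f(\epsilon).\qedhere
\]
\end{proof}

Property (i) determines $\mathcal{L}$, so this is the increment law of BK; Appendix~\ref{app:law} also checks it directly against their formula. We now obtain their Theorem~3.3.

\begin{theo}
\label{th:Markov}
Let $\tilde\Pi(\dif S)=\tilde\pi(S)\mu(\dif S)$ be a probability law on $P^+(q)$, and let $U\in P^+(p)$, $\rho\in[0,1)$. Let $\{X_n\}_{n\ge0}$ be the MpCN chain with proposal $Q(\,\cdot\,;\rho,U)$ and target (\ref{eq:upcast}), with $\U=U$ and any initial law. Write $\tilde Q(S,\cdot)$ for the law of $\epsilon\circ S$, $\epsilon\sim\mathcal{L}$. Then $\tilde Q$ is $\mu$-reversible, and
\[
S_n=X_n^\top U^{-1}X_n
\]
is, in its own filtration, the Metropolis--Hastings chain of the triplet $(\tilde\Pi,\tilde Q,\mu)$. Its proposal $\tilde Q$ is the kernel of the random walk $T_n=\epsilon_n\circ T_{n-1}$, where the $\epsilon_n\sim\mathcal{L}$ are independent, and $\mathcal{L}$ is invariant under inversion.
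\end{theo}

What remains is the passage from proposals to chains, which we carry out as BK do.

\begin{proof}[Proof of Theorem \ref{th:Markov}]
By Propositions~\ref{prop:upcast} and~\ref{prop:ratio}(i), the map $(x,y)\mapsto(x^\top x,y^\top y)$ sends $\nu(\dif x)Q(x,\dif y)$ to $\mu(\dif S)\tilde Q(S,\dif T)$. The former is symmetric by Lemma~\ref{lem:rev}, hence so is the latter.

Let $\tilde P$ be the kernel of $(\tilde\Pi,\tilde Q,\mu)$, and take $f(x)=g(x^\top x)$ with $g$ bounded and Borel. The integrand in (\ref{eq:MH}) depends only on $x^\top x$ and $y^\top y$, so Proposition~\ref{prop:ratio}(i) gives
\[
\EE\,[\,g(S_{n+1})\mid X_0,\ldots,X_n\,]=Pf(X_n)=\tilde Pg(S_n).
\]
Conditioning further on $S_0,\ldots,S_n$ gives the Markov property. The last assertion is the definition of $\tilde Q$ together with Proposition~\ref{prop:ratio}(ii).
\end{proof}

\section{Slow Convergence of RWM and pCN}
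\label{sec:ergodicity}

In this section $P$ is the RWM or pCN kernel with target $\Pi$ and arbitrary parameters $U$, $V$, $\rho$. The matrix $\U$ in (\ref{eq:upcast}) need not equal $U$. Put
\[
\Delta_n(x)=\sup_{E}|P^n(x,E)-\Pi(E)|,\qquad F(R)=\Pi(\{y:\|y\|_F>R\}),
\]
with the supremum over Borel sets. Geometric ergodicity in the sense of BK asks that $\gamma^{-n}\Delta_n(x)$ be bounded by a $\Pi$-integrable function of $x$, for some $\gamma\in(0,1)$. In particular it requires $\Delta_n(x)=O(\gamma^n)$ for at least one $x$, and this is what we shall exclude.

\subsection{The Range of the Chain}

\begin{prop}
\label{prop:range}
Let $w\sim N_{p,q}(0,U,V)$ and $\kappa=(1-\rho)^{1/2}/(1-\rho^{1/2})$. For every $x$, $n\ge1$ and $t>0$,
\begin{equation}
\label{eq:range}
\Delta_n(x)\ge F(R)-n\,\PP\,[\,\|w\|_F>t\,],\qquad
R=\begin{cases}\|x\|_F+nt&\text{for RWM},\\ \max\{\|x\|_F,\kappa t\}&\text{for pCN}.\end{cases}
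\end{equation}
\end{prop}

\begin{proof}
Start the chain at $x$, and suppose that its first $n$ noise matrices have norm at most $t$. An RWM step then increases the norm by at most $t$. A pCN proposal is the convex combination $\rho^{1/2}X_{i-1}+(1-\rho^{1/2})\kappa w_i$, so it cannot leave the closed ball of radius $R$ about the origin. Whichever proposals are accepted, $\|X_n\|_F\le R$. By the union bound, the set $E=\{y:\|y\|_F>R\}$ has $P^n(x,E)\le n\,\PP\,[\,\|w\|_F>t\,]$, while $\Pi(E)=F(R)$.
\end{proof}

\subsection{Regularly Varying Targets}

\begin{defi}
\label{def:RV}
A function $\tilde\pi:P^+(q)\to(0,\infty)$ is regularly varying with index $r>0$ if, for each $S\in P^+(q)$,
\[
\lim_{z\to\infty}\frac{\tilde\pi(zS)}{\tilde\pi(zI_q)}=(\det S)^{-r/2}.
\]
\end{defi}

BK assume in addition that $r>q-1$, that the limit is locally uniform, and that $\tilde\pi$ is continuous. The next theorem thus contains their Corollaries~4.5 and~4.7.

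\begin{theo}
\label{th:slow}
Let $\Pi$ be the upcasted law (\ref{eq:upcast}) of a probability density $\tilde\pi$ that is regularly varying with index $r$. For every $x$ and $\beta>rq$, and all sufficiently large $n$,
\[
\Delta_n(x)\ge n^{-\beta}\quad\text{for RWM},\qquad
\Delta_n(x)\ge(\log n)^{-\beta/2}\quad\text{for pCN}.
\]
In particular, neither chain is geometrically ergodic.
\end{theo}

\begin{proof}
We first show that the tail of $\Pi$ is at least polynomial. Since $\nu_\U$ is invariant under dilations,
\[
\frac{F(2^k)}{\tilde\pi(4^kI_q)}
=\int_{\|y\|_F>1}\frac{\tilde\pi(4^k\,y^\top\U^{-1}y)}{\tilde\pi(4^kI_q)}\,\nu_\U(\dif y).
\]
The integrand has a positive pointwise limit as $k\to\infty$. By Fatou's lemma, the left side is bounded away from zero for large $k$. Also, $\tilde\pi(4^{k+1}I_q)/\tilde\pi(4^kI_q)\to2^{-rq}$, by Definition~\ref{def:RV} with $S=4I_q$. Fixing $b\in(rq,\beta)$, we get $2^{kb}F(2^k)\to\infty$. As $F$ is non-increasing, $F(R)\ge R^{-b}$ for all large $R$.

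Because $w$ is Gaussian, we can choose $C$ so large that $t_n=C\sqrt{\log n}$ satisfies $n\,\PP\,[\,\|w\|_F>t_n\,]=O(n^{-\beta})$. For large $n$, (\ref{eq:range}) now gives
\[
\Delta_n(x)\ge(\|x\|_F+nt_n)^{-b}-O(n^{-\beta}),\qquad
\Delta_n(x)\ge(\kappa t_n)^{-b}-O(n^{-\beta}),
\]
for RWM and pCN respectively. Both claims follow, since $b<\beta$.
\end{proof}

\subsection{Other Targets}

The same idea gives necessary conditions for any target. Part (i) below is the condition of \citet{JT} quoted by BK as Proposition~4.3(i). Write $\lambda_{\max}$, $\lambda_{\min}$ for the extreme eigenvalues, and put $\sigma^2=\kappa^2\lambda_{\max}(U)\lambda_{\max}(V)$.

\begin{cor}
\label{cor:moments}
Suppose that $\Delta_n(x)=O(\gamma^n)$ for some $x$ and $\gamma\in(0,1)$.
\begin{itemize}
\item[(i)] For RWM, $\int\exp(s\|y\|_F)\,\Pi(\dif y)<\infty$ for some $s>0$.
\item[(ii)] For pCN, $\int\exp(s\|y\|_F^2)\,\Pi(\dif y)<\infty$ for all $s<1/(2\sigma^2)$.
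\end{itemize}
\end{cor}

\begin{proof}
(i) We have $\|X_n\|_F\le\|x\|_F+\sum_{i\le n}\|w_i\|_F$. With $C=1+\log\EE\exp\|w\|_F$, the sum exceeds $Cn$ with probability at most $e^{-n}$, by Markov's inequality. Hence $F(\|x\|_F+Cn)\le\Delta_n(x)+e^{-n}$, and $F$ decays exponentially.

(ii) The largest eigenvalue of the covariance of $\kappa w$ is $\sigma^2$, so $\PP\,[\,\kappa\|w\|_F>R\,]=O(e^{-sR^2})$ for every $s<1/(2\sigma^2)$. Taking $t=R/\kappa$ and $n=\lceil R^3\rceil$ in (\ref{eq:range}), for $R\ge\|x\|_F$, gives $F(R)=O(e^{-sR^2})$ for every such $s$. The claim follows by integrating the tail.
\end{proof}

\subsubsection{Example Cases}

\begin{enumerate}
\item For the target $N_{p,q}(M,\Sigma,T)$, Corollary~\ref{cor:moments}(ii) rules out geometric ergodicity of pCN when $\lambda_{\max}(\Sigma)\lambda_{\max}(T)>\sigma^2$.
\item For the upcasted Wishart law $W_q(r,T)$, the same holds when $\lambda_{\min}(\U)\lambda_{\max}(T)>\sigma^2$. Indeed, let $S=y^\top\U^{-1}y$ and let $v$ be a leading unit eigenvector of $T$. Then $\|y\|_F^2\ge\lambda_{\min}(\U)\,v^\top Sv$, and $v^\top Sv\sim\lambda_{\max}(T)\chi^2_r$.
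\item The Inverse-Wishart density $\omega_r(T,\cdot)$ is regularly varying with index $r$. Theorem~\ref{th:slow} applies to it, however the two algorithms are tuned.
\end{enumerate}

\section{Conclusions and Open Questions}
\label{sec:conclude}

The random-walk structure of MpCN comes from the two symmetries (\ref{eq:sym}) of a Gaussian pair. The failure of RWM and pCN comes from the limited speed at which they reach the tails. We close with three comments.
\begin{itemize}
\item[(i)] Proposition~\ref{prop:range} holds for any rule of acceptance. The bounds of Theorem~\ref{th:slow} therefore also hold for the law of $X_n$ in pseudo-marginal versions of the two algorithms.
\item[(ii)] We do not claim that the exponents in Theorem~\ref{th:slow} are sharp, and we give no matching upper bounds.
\item[(iii)] We have not revisited the oscillation criterion in Proposition~4.6 of BK, which our proof bypasses, nor their partial drift estimates for MpCN. Geometric ergodicity of MpCN, which they leave open, is not settled here.
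\end{itemize}

\appendix

\section{Closed Form of the Increment Law}
\label{app:law}

Nothing above depends on this appendix. We show that the law of (\ref{eq:eps}) is given by the formula in Proposition~3.2(ii) of BK, namely
\begin{equation}
\label{eq:law}
\frac{\dif\mathcal{L}}{\dif\mu}(S)=\int_{\mathcal{O}(p,q)}
\frac{(1-\rho)^{pq/2}\,c_{p,q}\,(\det S)^{p/2}}
{\det\big(I_q+S-\rho^{1/2}(\mathsf{U}_1S^{1/2}+S^{1/2}\mathsf{U}_1^\top)\big)^{p}}\,\dif\mathsf{U}.
\end{equation}
Here $c_{p,q}=\Gamma_q(p)/\Gamma_q(p/2)^2$ and $\mathsf{U}_1=J^\top\mathsf{U}$, where $J$ consists of the first $q$ columns of $I_p$. The calculation is the conjugate integral of their Lemma~3.1, at the single point $x=J$ and with $U=I_p$. Put
\begin{align*}
D(y)&=(1-\rho)I_q+(y-\rho^{1/2}J)^\top(y-\rho^{1/2}J)\\
&=I_q+y^\top y-\rho^{1/2}(J^\top y+y^\top J),\\
k(y)&=(1-\rho)^{pq/2}\,c_{p,q}\,\det(y^\top y)^{p/2}\,(\det D(y))^{-p}.
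\end{align*}
Then
\[
\omega_p(I_q,V)\,\phi\big(y-\rho^{1/2}J;(1-\rho)V\big)
=\psi(y)\,k(y)\,\omega_{2p}\big(D(y)/(1-\rho),V\big),
\]
because both sides equal
\[
\frac{\exp\big(-\tr[V^{-1}D(y)]/\{2(1-\rho)\}\big)}{\{4\pi(1-\rho)\}^{pq/2}\,\Gamma_q(p/2)\,(\det V)^{p}}.
\]
Integrating against $\mu(\dif V)$ gives $Q(J,\dif y)=k(y)\nu(\dif y)$. By Proposition~\ref{prop:ratio}(i), for Borel $g\ge0$,
\[
\EE\,g(\epsilon)=\int g(y^\top y)\,k(y)\,\nu(\dif y).
\]
Both $\nu$ and $y^\top y$ are invariant under $y\mapsto Oy$, $O\in\mathcal{O}(p)$. We may therefore replace $k(y)$ by
\[
\int_{\mathcal{O}(p)}k(Oy)\,\dif O=\int_{\mathcal{O}(p,q)}k\big(\mathsf{U}(y^\top y)^{1/2}\big)\,\dif\mathsf{U}.
\]
Proposition~\ref{prop:upcast} then shows that $\mathcal{L}$ has $\mu$-density $S\mapsto\int k(\mathsf{U}S^{1/2})\,\dif\mathsf{U}$, which is (\ref{eq:law}).

\end{document}
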